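# OPTIMAL CONTROL OF PSEUDOMONOTONE EVOLUTION SYSTEMS UNDER A SHARP GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove the existence of trajectories and of optimal controls for first-order evolution systems in a compact evolution triple. The operator is pseudomonotone and coercive of order $p$, and its growth may be $o(\|x\|^p)$ instead of the customary $O(\|x\|^{p-1})$. Trajectories are weak solutions satisfying an energy inequality. The control theorem assumes compact control sets, a lower semicontinuous cost with a suitable lower bound, and Cesari's convexity condition. Counterexamples show that there may be no weak solution if the growth is $O(\|x\|^p)$, or if the triple is not compact.

**Keywords.** Pseudomonotone operator, Critical growth, Energy inequality, Optimal control.

## 1. Introduction

Let $X\hookrightarrow H\hookrightarrow X^*$ be an evolution triple. Zhang and Xiang ([1]) obtained solutions and optimal controls for the system
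$$\dot x+A(t,x)=f(t,x,u).$$
Their operator $A$ is pseudomonotone, and uniformly monotone of order $p\ge2$ up to a lower order term. Their perturbation maps an intermediate space $Y$, in which $X$ is compactly embedded, into $X^*$, and grows at most like $\|x\|_Y^{p-1}$.

General existence theorems for nonmonotone operators $G=A-f$ are due to Hirano ([2]), Liu ([3]), Bäumle and Růžička ([4]), and Kaltenbach and Růžička ([5]), among others. The results of [4] and [5] need no compact embedding. For control problems see Fiacca, Papageorgiou and Papalini ([6]) and Papageorgiou, Rădulescu and Repovš ([7]). The abstract theorems of this kind known to us combine coercivity of order $p$ with a bound
$$\|G(t,x)\|_*\le a(t)+b\|x\|^{p-1},\qquad a\in L^{p/(p-1)},\tag{1.1}$$
at least on sets bounded in $H$. This bound makes the solution an admissible test function. Particular equations have been solved without it, by Lipschitz truncation (see [8]) and by the compensated compactness method of Zhikov and Pastukhova ([9], [10]). Those works use the differential structure of the equation.

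We show that, when $X\hookrightarrow H$ is compact, (1.1) can be replaced by
$$\|G(t,x)\|_*\le a_\varepsilon(t)+\varepsilon\|x\|^{p},\qquad a_\varepsilon\in L^1,\quad\text{for every }\varepsilon>0,\tag{1.2}$$
again on sets bounded in $H$ (Theorem 1). In the setting of [1], the perturbation may thus grow like $\|x\|_Y^p$. The solutions satisfy an energy inequality; we claim neither energy equality nor uniqueness. Under a convexity condition we then obtain optimal controls in this class (Theorem 3). The control may enter the principal part, and the optimal control theorem of [1] is a special case.

The growth condition is sharp. Existence fails if (1.2) is assumed for only one $\varepsilon$, and it fails for growth $\|x\|_Y^r$ with any $r>p$ (Example 2). In contrast with the theory under (1.1), compactness cannot be omitted (Example 3).

The proof uses three earlier ideas. These are Hirano's pointwise use of pseudomonotonicity ([2]), Zhikov's idea of identifying only the absolutely continuous part of a limit energy ([9], [10]), and Balder's use of Komlós' theorem in compactness and lower closure arguments ([11]). The main step, which replaces integration by parts, is to test the limit equation on a short interval $[s,t]$ with the fixed vector $x(s)$.

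## 2. Preliminaries

Throughout, $I=[0,T]$, and $X$ is a real separable reflexive Banach space, continuously and densely embedded in a Hilbert space $H$. The norms of $X,H,X^*$ are $\|\cdot\|,|\cdot|,\|\cdot\|_*$. The duality is $\langle\cdot,\cdot\rangle$, the inner product is $(\cdot,\cdot)$, and $\rightharpoonup$ means weak convergence. Measurability refers to the Lebesgue $\sigma$-field of $I$, the Borel $\sigma$-fields of the other spaces, and their products.

For $1<p<\infty$ and $1/p+1/q=1$, let $W_{pq}=\{x\in L^p(I,X):\dot x\in L^q(I,X^*)\}$. Its elements belong to $C(I,H)$ and satisfy $|x(t)|^2-|x(s)|^2=2\int_s^t\langle\dot x,x\rangle$ (Proposition 23.23, [12]).

An operator $G:X\to X^*$ is pseudomonotone if $v_n\rightharpoonup v$ and $\limsup\langle Gv_n,v_n-v\rangle\le0$ imply $\langle Gv,v-w\rangle\le\liminf\langle Gv_n,v_n-w\rangle$ for all $w\in X$. Taking first $w=v$ and then $w=v\pm w'$ shows that this conclusion is equivalent to
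$$\langle Gv_n,v_n-v\rangle\to0\quad\text{and}\quad Gv_n\rightharpoonup Gv.\tag{2.1}$$
In particular, $\liminf\langle Gv_n,v_n-v\rangle\ge0$ whenever $v_n\rightharpoonup v$.

The means of a sequence $(h_n)$ are written $\bar h_n=\frac1n\sum_{i=1}^nh_i$. After a subsequence has been extracted, means are taken along that subsequence. We use two classical results.

*Komlós' theorem* ([13]). If $(h_n)$ is bounded in $L^1(I)$, there are $h\in L^1(I)$ and a subsequence such that the means of every further subsequence converge to $h$ a.e. By a diagonal argument, countably many sequences can be treated at once.

*Aumann's selection theorem* ([14]). A multifunction from $I$ into a Polish space, with nonempty values and measurable graph, has a measurable selector.

If $x:I\to H$ is weakly continuous and $x(t)\in X$ a.e., then $x$ is measurable into $X$ by Pettis' theorem, since $H$ is dense in $X^*$. The next definition is modelled on Leray's strong energy inequality.

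**Definition.** We call $(x,g)$ an *energy pair* if $x:I\to H$ is weakly continuous, $x(t)\in X$ a.e., $g\in L^1(I,X^*)$, $\langle g,x\rangle\in L^1(I)$, and, for $s=0$ and for a.e. $s\in I$,
$$\tfrac12|x(t)|^2+\int_s^t\langle g,x\rangle\,d\tau\le\tfrac12|x(s)|^2\quad\text{for all }t\in[s,T].\tag{2.2}$$

## 3. Existence of Solutions of the Evolution Equation

This section concerns the Cauchy problem
$$\dot x(t)+G(t,x(t))=0\ \text{ a.e. on }I,\qquad x(0)=x_0\in H.\tag{3.1}$$
A *weak solution* is a weakly continuous $x:I\to H$ such that $x(t)\in X$ a.e., $g=G(\cdot,x(\cdot))\in L^1(I,X^*)$, and $x(t)=x_0-\int_0^tg\,d\tau$ for all $t$. It is an *energy solution* if $(x,g)$ is an energy pair.

Each condition below is required for $t$ outside a null set independent of $x$.

**Hypothesis (G).** The operator $G:I\times X\to X^*$ has the following properties.

(a) $G$ is measurable.

(b) $G(t,\cdot)$ is pseudomonotone.

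(c) There are $\phi\in L^1_+(I)$ and a nondecreasing unbounded $\gamma:[0,\infty)\to[0,\infty)$ with
$$D(t,x):=\langle G(t,x),x\rangle+\phi(t)(1+|x|^2)\ge\gamma(\|x\|).$$

(d) For every $R>0$ there are $a\in L^1_+(I)$ and $b\ge0$ with
$$\|G(t,x)\|_*\le a(t)+bD(t,x)\quad\text{for }|x|\le R.$$

(e) For all $R,\varepsilon>0$ and $w\in X$ there is $a\in L_+^1(I)$ with
$$|\langle G(t,x),w\rangle|\le a(t)+\varepsilon D(t,x)\quad\text{for }|x|\le R.$$

**Hypothesis (X).** One of the following holds.

(i) The embedding $X\hookrightarrow H$ is compact.

(ii) There is $p\in(1,\infty)$ such that, for every $R>0$ and suitable $a\in L^1_+(I)$ and $b\ge0$,
$$\|x\|^p+\|G(t,x)\|_*^q\le a(t)+bD(t,x)\quad\text{for }|x|\le R.$$

If $\gamma(r)=cr^p$, then (1.2) implies (d) and (e). The new case is (X)(i). Case (X)(ii) is the classical situation of (1.1), which we include because the same proof covers it. In that case the energy solutions are exactly the solutions in $W_{pq}$.

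The first lemma will be applied at a fixed time.

**Lemma 1.** Let $K\subseteq X^*\times\mathbb R$ be closed and convex, with $K+(0,\lambda)\subseteq K$ for $\lambda\ge0$. Let $g_n\in X^*$, $\ell_n,\delta_n\in\mathbb R$ and $\rho_n\ge0$ satisfy:

(a) $\bar g_n\rightharpoonup g$, $\bar\ell_n\to\ell\in\mathbb R$, $\sup_n\bar\rho_n<\infty$ and $\overline{|\delta|}_n\to0$;

(b) $\sup_n\big(|\langle g_n,w\rangle|+\ell_n^--\varepsilon\rho_n\big)<\infty$ for all $w\in X$ and $\varepsilon>0$;

(c) every subsequence along which $\rho_n$ is bounded and $\delta_n\to0$ has a further subsequence along which $(g_n,\ell_n)$ converges weakly to a point of $K$.

Then $(g,\ell)\in K$.

**Proof.** Suppose not. By separation there are $w\in X$, $\alpha\ge0$ and $m\in\mathbb R$ such that the functional $\Lambda(h,\lambda)=\langle h,w\rangle+\alpha\lambda$ satisfies $\Lambda(g,\ell)<m$ and $\Lambda>m$ on $K$. (If $K$ is empty, take $\Lambda=0$ and $m=1$.) Choose $\varepsilon>0$ with $\Lambda(g,\ell)+\varepsilon\sup_n\bar\rho_n<m$, and put
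$$\eta_n=\Lambda(g_n,\ell_n)+\varepsilon\rho_n.$$
By (b), $\eta_n\ge\frac\varepsilon2\rho_n-C$ for some constant $C$.

For each $k$, the means of $\eta_n+k|\delta_n|$ have upper limit less than $m$. Hence there are $n_1<n_2<\cdots$ with $\eta_{n_k}+k|\delta_{n_k}|<m$. It follows that $\rho_{n_k}$ is bounded, $\delta_{n_k}\to0$, and $\Lambda(g_{n_k},\ell_{n_k})<m$. Now (c) gives a point of $K$ at which $\Lambda\le m$, a contradiction. ∎

**Lemma 2.** Let (G)(c) hold and let $(x,G(\cdot,x))$ be an energy pair. Then
$$\sup_{t\in I}|x(t)|\le R,\qquad\int_0^TD(t,x(t))\,dt\le M,$$
where $R$ and $M$ depend only on $\|\phi\|_1$ and an upper bound for $|x(0)|$.

**Proof.** Inequality (2.2) with $s=0$ reads
$$\tfrac12|x(t)|^2+\int_0^tD(\tau,x)\,d\tau\le\tfrac12|x(0)|^2+\int_0^t\phi\,(1+|x|^2)\,d\tau.$$
The function $|x|$ is bounded, by weak continuity, and $D\ge0$. Gronwall's lemma gives the first estimate, and the second follows. ∎

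The next lemma serves both for Galerkin approximations and for minimizing sequences.

**Lemma 3.** Let $G_n$ satisfy (G)(a), (c), (d), (e) and (X), with all data independent of $n$. Suppose that, for a.e. $t$,
$$\liminf_{k}\langle G_{n_k}(t,v_k),v_k-v\rangle\ge0\quad\text{whenever }n_k\uparrow\infty\text{ and }v_k\rightharpoonup v\text{ in }X.\tag{3.2}$$
Let $X_1\subseteq X_2\subseteq\cdots$ be subspaces of $X$ with dense union. Let $(x_n,g_n)$ be energy pairs such that $g_n=G_n(\cdot,x_n)$, $x_n(0)\to x_0$ in $H$, and
$$(x_n(t),w)=(x_n(0),w)-\int_0^t\langle g_n,w\rangle\,d\tau\qquad(t\in I,\ w\in X_n).\tag{3.3}$$
Then there are a subsequence and an energy pair $(x,g)$ with the following properties, in which
$$D_n=\langle g_n,x_n\rangle+\phi(1+|x_n|^2),\qquad\delta_n=\langle g_n,x_n-x\rangle.$$

(a) For every $t$, $x_n(t)\rightharpoonup x(t)$ in $H$ and $x(t)=x_0-\int_0^tg\,d\tau$.

(b) For a.e. $t$, $\sup_n\big(|\langle g_n(t),w\rangle|-\varepsilon D_n(t)\big)<\infty$ for all $w\in X$ and $\varepsilon>0$.

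(c) For a.e. $t$, $\bar g_n(t)\rightharpoonup g(t)$ in $X^*$, $\sup_n\bar D_n(t)<\infty$ and $\overline{|\delta|}_n(t)\to0$.

(d) For a.e. $t$, $x_n(t)\rightharpoonup x(t)$ in $X$ along every subsequence on which $D_n(t)$ is bounded.

**Proof.** *Step 1: extraction of limits.* Lemma 2 gives $|x_n(t)|\le R$ and $\int_ID_n\le M$. Hence $d_n=\langle g_n,x_n\rangle$ is bounded in $L^1(I)$, and $d_n\ge-\phi(1+R^2)$. By (G)(d), $(g_n)$ is bounded in $L^1(I,X^*)$. By (G)(e), for measurable $B\subseteq I$,
$$\int_B|\langle g_n,w\rangle|\,dt\le\int_Ba\,dt+\varepsilon M,$$
where $a$ depends on $w$ and $\varepsilon$ but not on $n$. Thus $(\langle g_n,w\rangle)$ is uniformly integrable for each $w\in X$.

Fix a sequence $(w_j)$ in $\bigcup X_n$ that is dense in $X$. By (3.3) and the Arzelà–Ascoli theorem, we may assume that $(x_n(\cdot),w_j)$ converges uniformly for every $j$. So $x_n(t)\rightharpoonup x(t)$ in $H$ for every $t$, and $x$ is weakly continuous.

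If $D_n(t)$ is bounded along a subsequence, then so is $\|x_n(t)\|$, by (G)(c). Reflexivity then gives $x(t)\in X$ and assertion (d). Since $\liminf D_n<\infty$ a.e. by Fatou's lemma, $x(t)\in X$ a.e.

In case (X)(i), $|x_n-x|\,1_{\{\|x_n\|\le k\}}\to0$ pointwise for every $k$, while the set $\{\|x_n\|>k\}$ has measure at most $M/\gamma(k)$ for large $k$. Hence $|x_n-x|\to0$ in measure, and in this case we may assume that
$$x_n(t)\to x(t)\ \text{ in }H\quad\text{for a.e. }t.\tag{3.4}$$

Now apply Komlós' theorem to $d_n$, $D_n$, $\|g_n\|_*$ and all $\langle g_n,w_j\rangle$. Let $d\in L^1(I)$ be the a.e. limit of $\bar d_n$. For a.e. $t$, the sequence $\bar g_n(t)$ is bounded and converges on every $w_j$, so it has a weak limit $g(t)$. By Pettis' theorem and Fatou's lemma, $g\in L^1(I,X^*)$.

Means of a uniformly integrable sequence are uniformly integrable, so $\langle\bar g_n,w_j\rangle\to\langle g,w_j\rangle$ in $L^1(I)$. For fixed $j$, (3.3) holds with $w=w_j$ for all but finitely many $n$. Taking means proves (a).

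Outside one null set, the inequalities (G)(d) and (G)(e) hold at $x_n(t)$ for all $n$, all $w_j$ and all rational $\varepsilon>0$. For any $w\in X$ we have there
$$|\langle g_n(t),w\rangle|\le|\langle g_n(t),w_j\rangle|+\|w-w_j\|\,(a(t)+bD_n(t)).$$
Choosing $w_j$ close to $w$ proves (b).

*Step 2: $d\ge\langle g,x\rangle$ a.e.* Fix $t$ outside the exceptional sets. By (b) with $w=x(t)$, we have $\delta_n(t)\ge\frac12D_n(t)-C(t)$ for a finite $C(t)$. If $\delta_n(t)\le-\eta<0$ along a subsequence, then $D_n(t)$ is bounded along it, and (d) contradicts (3.2). Therefore
$$\delta_n^-(t)\to0,\qquad d(t)-\langle g(t),x(t)\rangle=\lim_n\bar\delta_n(t)\ge0.\tag{3.5}$$

*Step 3: $d=\langle g,x\rangle$ a.e.* Call $s$ *regular* if $x_n(s)\to x(s)$ in $H$ and every $(x_n,g_n)$ satisfies (2.2) with this $s$. The point $0$ is regular. For regular $s$ and $t\ge s$, Fatou's lemma and the weak lower semicontinuity of the norm give
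$$\int_s^td\,d\tau\le\liminf_n\int_s^t\bar d_n\,d\tau\le\limsup_n\int_s^td_n\,d\tau\le\tfrac12|x(s)|^2-\tfrac12|x(t)|^2.\tag{3.6}$$

Assume (X)(i). By (3.4), almost every $s$ is regular, satisfies $x(s)\in X$, and is a Lebesgue point of both $d$ and the Bochner integrable function $g$. For such $s$, (3.6) and (a) yield
$$\int_s^td\,d\tau\le\big(x(s)-x(t),x(s)\big)=\Big\langle\int_s^tg\,d\tau,\ x(s)\Big\rangle.$$
Divide by $t-s$ and let $t\downarrow s$. This gives $d(s)\le\langle g(s),x(s)\rangle$. Together with (3.5), it shows that $d=\langle g,x\rangle$ a.e. By (3.6), $(x,g)$ is an energy pair.

Assume (X)(ii). Then $(x_n)$ is bounded in $L^p(I,X)$ and $(\bar g_n)$ in $L^q(I,X^*)$, so Fatou's lemma gives $x\in W_{pq}$. Hence $(x,g)$ is an energy pair, and for $s=0$, $t=T$ the right side of (3.6) equals $\int_I\langle g,x\rangle$. In view of (3.5), again $d=\langle g,x\rangle$ a.e.

In both cases $\bar\delta_n\to0$ a.e. Since $|\delta_n|=\delta_n+2\delta_n^-$, (3.5) gives $\overline{|\delta|}_n\to0$ a.e. This completes (c). ∎

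**Theorem 1.** Under Hypotheses (G) and (X), problem (3.1) has an energy solution for every $x_0\in H$.

**Proof.** Choose increasing finite-dimensional subspaces $X_n$ with dense union in $X$, and $x_{0n}\in X_n$ with $x_{0n}\to x_0$ in $H$. The Galerkin problem is to find $x_n:I\to X_n$ with
$$(\dot x_n(t),w)+\langle G(t,x_n(t)),w\rangle=0\quad(w\in X_n),\qquad x_n(0)=x_{0n}.\tag{3.7}$$

A ball $B=\{x\in X_n:|x|\le R\}$ lies in the convex hull of finitely many points $v_i\in X_n$. By (G)(e), there is $a\in L^1_+(I)$ such that
$$\langle G(t,x),x\rangle\le\max_i|\langle G(t,x),v_i\rangle|\le a(t)+\tfrac12D(t,x)\qquad(x\in B).$$
So $D\le2a+2\phi(1+R^2)$ on $B$, and by (G)(d), $\|G(t,x)\|_*$ has an integrable majorant on $B$.

If $y_k\to y$ in $B$, it follows that $\langle G(t,y_k),y_k-y\rangle\to0$. Hence $G(t,y_k)\rightharpoonup G(t,y)$ by (2.1). Thus Carathéodory's theorem gives a local solution of (3.7). It satisfies (2.2) with equality, and by Lemma 2 it extends to $I$.

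Apply Lemma 3 with $G_n=G$; condition (3.2) follows from pseudomonotonicity. For a.e. $t$, apply Lemma 1 to $g_n(t)$ and $\delta_n(t)$, with
$$\ell_n=0,\qquad\rho_n=D_n(t),\qquad K=\{G(t,x(t))\}\times[0,\infty).$$
Its assumptions (a) and (b) are provided by Lemma 3(c) and (b). Its assumption (c) follows from Lemma 3(d) and (2.1). We conclude that $g(t)=G(t,x(t))$ a.e., so $x$ is an energy solution. ∎

For the class of equations studied in [1], this gives the following result.

**Corollary.** Let $Y$ be a Banach space with $X\hookrightarrow Y\hookrightarrow H$, the first embedding being compact, and let $1<p<\infty$. Let $A:I\times X\to X^*$ and $f:I\times Y\to X^*$ be measurable, with $A(t,\cdot)$ pseudomonotone and $f(t,\cdot)$ continuous. Suppose that, for some $a\in L^1_+(I)$, some $b,c>0$ and all $x\in X$,
$$\langle A(t,x)-f(t,x),x\rangle\ge c\|x\|^p-a(t)(1+|x|^2),$$
$$\|A(t,x)\|_*\le a(t)+b\|x\|^{p-1},\qquad\|f(t,x)\|_*\le a(t)+b\|x\|_Y^{p}.$$
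Then $\dot x+A(t,x)=f(t,x)$, $x(0)=x_0$, has an energy solution for every $x_0\in H$.

**Proof.** The map $f(t,\cdot)$ sends weakly convergent sequences of $X$ to strongly convergent sequences of $X^*$. Hence $G=A-f$ is pseudomonotone in $x$. Ehrling's inequality $\|x\|_Y^p\le\varepsilon\|x\|^p+C_\varepsilon|x|^p$ and Young's inequality give (1.2). ∎

## 4. Admissible Trajectories and Optimal Controls

Let $E$ be a Polish space. We turn to the control system
$$\dot x(t)+G(t,x(t),u(t))=0\ \text{ a.e. on }I,\qquad x(0)=x_0\in H,\qquad u\in\mathcal U_{ad}.\tag{4.1}$$
Here $\mathcal U_{ad}$ is the set of measurable selectors of a multifunction $U$. Exceptional null sets are now independent of both $x$ and $u$.

**Hypothesis (U).** The sets $U(t)\subseteq E$ are nonempty and compact, and $U$ has measurable graph.

**Hypothesis (G\*).** The operator $G$ is defined and measurable on $\{(t,x,u):t\in I,\ x\in X,\ u\in U(t)\}$, and:

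(a) it satisfies (G)(c), (d), (e) and (X), with data independent of $u$;

(b) if
$$v_n\rightharpoonup v\text{ in }X,\qquad u_n\to u\text{ in }U(t),\qquad\limsup_n\langle G(t,v_n,u_n),v_n-v\rangle\le0,\tag{4.2}$$
then $\langle G(t,v_n,u_n),v_n-v\rangle\to0$ and $G(t,v_n,u_n)\rightharpoonup G(t,v,u)$.

We write $D(t,x,u)$ for the function in (G)(c). A pair $(x,u)$ is *admissible* if $u\in\mathcal U_{ad}$ and $x$ is an energy solution of (4.1).

**Theorem 2.** Under (U) and (G\*), the set $\mathcal U_{ad}$ is nonempty, and every $u\in\mathcal U_{ad}$ belongs to an admissible pair.

**Proof.** The first assertion is Aumann's theorem. For the second, apply Theorem 1 to $(t,x)\mapsto G(t,x,u(t))$. ∎

Problem (P) is to minimize
$$J(x,u)=\phi_0(x(T))+\int_0^TL(t,x(t),u(t))\,dt$$
over all admissible pairs.

**Hypothesis (L).** The function $L$ has the same domain as $G$, takes values in $\mathbb R\cup\{+\infty\}$, and satisfies:

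(a) $L$ is measurable;

(b) (4.2) implies $L(t,v,u)\le\liminf L(t,v_n,u_n)$;

(c) for all $R,\varepsilon>0$ there is $a\in L^1_+(I)$ with $L(t,x,u)\ge-a(t)-\varepsilon D(t,x,u)$ for $|x|\le R$.

**Hypothesis (C)** (Cesari's condition, [15]). For a.e. $t$ and all $x\in X$, the set
$$K(t,x)=\{(G(t,x,u),\lambda)\in X^*\times\mathbb R:\ u\in U(t),\ \lambda\ge L(t,x,u)\}$$
is convex.

**Hypothesis (Φ).** $\phi_0:H\to\mathbb R\cup\{+\infty\}$ is weakly sequentially lower semicontinuous.

**Hypothesis (J).** $J$ is finite at some admissible pair.

A weakly closed terminal constraint is included by setting $\phi_0=+\infty$ outside it. Hypothesis (C) holds, for instance, if $U(t)$ is a convex subset of a vector space, $G$ is affine in $u$ and $L$ is convex in $u$.

**Theorem 3.** Under Hypotheses (U), (G\*), (L), (C), (Φ) and (J), the infimum in (P) is finite and is attained.

**Proof.** The constants $R,M$ of Lemma 2 are common to all admissible pairs. By (Φ), $\phi_0$ is bounded below on the ball of radius $R$ in $H$. By (L)(c), the integrals of $L^-$ along admissible pairs are uniformly bounded. So $J$ is well defined and $\inf J$ is finite.

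Let $(x_n,u_n)$ be a minimizing sequence with finite costs. The functions $\ell_n=L(\cdot,x_n,u_n)$ are then bounded in $L^1(I)$. Pass to a subsequence for which $\int_I\ell_n\to\sigma$ and the conclusion of Komlós' theorem holds for $\ell_n$ and $|\ell_n|$. Let $\ell\in L^1(I)$ be the limit of $\bar\ell_n$.

The operators $G_n(t,x)=G(t,x,u_n(t))$ satisfy (3.2). Otherwise the duality in (3.2) would stay below a negative constant along a subsequence on which the controls converge in $U(t)$, contrary to (G\*)(b). Lemma 3, with $X_n=X$, therefore gives a further subsequence and an energy pair $(x,g)$. We claim that
$$(g(t),\ell(t))\in K(t,x(t))\quad\text{a.e. on }I.\tag{4.3}$$

Fix $t$ outside the exceptional sets. The set $K(t,x(t))$ is convex by (C). It is closed by the compactness of $U(t)$, together with (G\*)(b) and (L)(b) for the constant sequence $v_n=x(t)$.

Apply Lemma 1 with $\rho_n=D_n(t)+|\ell_n(t)|$. Its assumptions (a) and (b) follow from Lemma 3, the choice of the subsequence, and (L)(c). To check (c), suppose that $\rho_n$ is bounded and $\delta_n(t)\to0$ along a subsequence. Along a further subsequence, $u_n(t)\to u_*\in U(t)$ and $\ell_n(t)\to\lambda\in\mathbb R$. By Lemma 3(d), condition (4.2) holds with $v_n=x_n(t)$. Hence
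$$g_n(t)\rightharpoonup G(t,x(t),u_*),\qquad\lambda\ge L(t,x(t),u_*).$$
This verifies (c) and proves (4.3).

The set
$$\{(t,u):\ u\in U(t),\ G(t,x(t),u)=g(t),\ L(t,x(t),u)\le\ell(t)\}$$
is measurable, and by (4.3) almost all its sections are nonempty. Aumann's theorem gives $u\in\mathcal U_{ad}$ with $g=G(\cdot,x,u)$ and $L(\cdot,x,u)\le\ell$ a.e. In particular, $(x,u)$ is admissible.

Given $\varepsilon>0$, take $a$ from (L)(c). Fatou's lemma for the nonnegative functions $\bar\ell_n+a+\varepsilon\bar D_n$ gives $\int_I\ell\le\sigma+\varepsilon M$. Thus $\int_I\ell\le\sigma$. Since $x_n(T)\rightharpoonup x(T)$ in $H$,
$$J(x,u)\le\liminf_n\phi_0(x_n(T))+\sigma=\inf J.\qquad∎$$

**Remark.** Theorem 3 contains Theorem 3 of [1]. We read the hypotheses of [1] as they are used there. That is, the last term of its condition (A)(d) carries the norm of $H$, and $L$ is sequentially lower semicontinuous for the norm topology of $X$ and the weak topology of the controls.

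The control sets of [1] are weakly compact subsets of a separable reflexive space. A dense sequence of functionals embeds this space in $E=\mathbb R^{\mathbb N}$, preserving Borel sets and the weak topology of each $U(t)$. This gives (U).

The operator $G=A-f$ satisfies (G\*), including (X)(ii), so the admissible pairs are those of [1]. By (A)(d) of [1], condition (4.2) forces $v_n\to v$ in $X$, and (L) follows.

Hypothesis (F\*\*) of [1] requires $f(\cdot,x,u_n)$ to converge strongly in $L^q(I,X^*)$ when $u_n$ converges weakly. Apply it to a constant state and to controls alternating ever faster between two values. By separability and continuity, it follows that $f(t,x,\cdot)$ is constant for a.e. $t$ and all $x$. So (C) holds trivially. Finally, Lemmas 1–3 show, as in the proof of Theorem 1, that the reachable set is weakly sequentially compact. Hence the terminal cost of [1], extended by $+\infty$, satisfies (Φ).

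## 5. Examples

**Example 1 (a parabolic system of order $2m$).** Let $\Omega\subset\mathbb R^\nu$ be bounded and open, $p\ge2$, $0\le k<m$ and $(m-k)p>\nu$. Put $H=L^2(\Omega,\mathbb R^N)$ and $X=W_0^{m,p}(\Omega,\mathbb R^N)$, with $\|x\|=\|\nabla^mx\|_{L^p}$. Then $X$ embeds compactly in $C^k(\overline\Omega,\mathbb R^N)$ and in $H$. With $\theta(x)=(\partial^\beta x)_{|\beta|\le m}$, consider
$$\partial_tx+(-1)^m\sum_{|\beta|=m}\partial^\beta\big(u_1|\nabla^mx|^{p-2}\partial^\beta x\big)=\sum_{|\beta|\le k}(-1)^{|\beta|}\partial^\beta f_\beta(t,z,\theta(x))+u_2,\qquad x(0)=x_0\in H.$$
The $f_\beta$ are Carathéodory functions such that, for some $a\in L^1_+(I\times\Omega)$, $b>0$ and $0<r<p$,
$$|f_\beta(t,z,\xi)|\le a(t,z)+b|\xi|^r,\qquad\sum_{|\beta|\le k}f_\beta(t,z,\xi)\cdot\xi_\beta\le a(t,z).$$
The control $u_1(t)$ ranges over a nonempty convex compact subset of $L^1(\Omega)$ whose elements lie between two fixed positive constants. The control $u_2(t)$ ranges over a closed ball of $H$ with its weak topology. For a given $y_0\in H$, the cost is
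$$J=\int_\Omega|x(T,z)|\,dz+\frac12\int_0^T\!\!\int_\Omega\big(|x-y_0|^2+u_1^2+|u_2|^2\big)\,dz\,dt.$$

The corresponding operator $G$ satisfies (G)(c) with $\gamma(s)=cs^p$ for some $c>0$. Moreover,
$$\|G(t,x,u)\|_*\le C\big(1+\|a(t,\cdot)\|_{L^1}+\|x\|^{p-1}+\|x\|^r\big),$$
so (1.2) holds.

Suppose that (4.2) holds. The functions $f_\beta(t,\cdot,\theta(v_n))$ are bounded in $L^1$, and $v_n\to v$ in $C^k$. Hence the right side of the equation, tested with $v_n-v$, tends to zero. The principal part evaluated at $(v,u_n)$ converges in $X^*$ by dominated convergence. Uniform monotonicity then gives $v_n\to v$ in $X$. By the continuity of Nemytskii operators, $G(t,v_n,u_n)\to G(t,v,u)$ in $X^*$.

Thus (G\*) holds. The operator is affine in $u$, and the cost is finite, nonnegative, convex and weakly lower semicontinuous. Theorems 2 and 3 therefore give an optimal pair.

For instance, take $N=2$, $k=0$ and
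$$f_0=|\nabla^mx|^r\,\frac{(-x_2,x_1)}{1+|x|},\qquad p-1<r<p.$$
Here (1.1) fails. Indeed, let $0\le\psi\in C_c^\infty(\Omega)$, $\psi\ne0$, and $x^\lambda=(\psi\,(2+\lambda^{-1/2}\sin\lambda z_1),0)$. As $\lambda\to\infty$, these functions stay bounded in $H$, $\|x^\lambda\|\to\infty$, and $|\langle G(t,x^\lambda,u),(0,\psi)\rangle|$ is of order $\|x^\lambda\|^r$.

**Example 2 (nonexistence at the critical growth).** *Let $1<p<\infty$. There are spaces as in the Corollary, a continuous monotone $A$ with $\langle Ax,x\rangle=\|x\|^p$ and $\|Ax\|_*=\|x\|^{p-1}$, and a Carathéodory map $f:I\times H\to H$ with the following properties. For $x\in X$,*
$$\langle f(t,x),x\rangle\le C,\qquad\|f(t,x)\|_*\le C(1+\|x\|^p).\tag{5.1}$$
*For every $r>p$ there is $a_r\in\bigcap_{s<\infty}L^s(I)$ such that*
$$\|f(t,x)\|_*\le a_r(t)+C\|x\|_Y^r\qquad(x\in Y).\tag{5.2}$$
*For some $x_0\in X$, the problem $\dot x+Ax=f(t,x)$, $x(0)=x_0$, has no weak solution on any interval $[0,T']$, $T'>0$.*

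**Proof.** Let $T=1$ and $H=\ell^2$, with elements $x=(y,z_1,z_2,\dots)$. Put $\mu_k=4^{k+1}$ and $\zeta_k=\mu_kz_k$. Define $X$, $Y$ and $A$ by
$$\|x\|^p=|y|^p+\sum_k|\zeta_k|^p,\qquad\|x\|_Y^p=|y|^p+\sum_k|\zeta_k/k|^p,$$
$$\langle Ax,x'\rangle=|y|^{p-2}yy'+\sum_k|\zeta_k|^{p-2}\zeta_k\zeta_k'.$$
Then $X\hookrightarrow Y\hookrightarrow H$ densely and compactly.

Let $h_k=4^{-k}$ and $J_k=[1+2h_k,1+3h_k]$. Choose continuous $\chi_k:\mathbb R\to[0,1]$ equal to $1$ on $J_k$ and supported in $(1+h_k,1+4h_k)$. These supports are disjoint. Let $\tau_k=2^{-3k-2}$ and
$$S_k=I\cap\bigcup_{i\ge0}\big[ih_k/2,\ ih_k/2+2\tau_k\big].$$
Every subinterval of $I$ of length $h_k$ contains a component of $S_k$ of length $2\tau_k$. The set $S_k$ has measure $2^{-k}$, so almost every $t$ lies in only finitely many $S_k$. For such $t$ define
$$F_k(t,x)=1_{S_k}(t)\,\chi_k(y)\,(1+|\zeta_k|^{p-1}),$$
$$\langle f(t,x),x'\rangle=\Big(\psi(y)-\sum_kF_k|\zeta_k|\Big)y'+\sum_kF_k\zeta_k',$$
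where $\psi\in C_c(\mathbb R)$ equals $1+y^{p-1}$ on $[0,2]$. For the remaining $t$ put $f=0$. The sums are finite, so $f(t,\cdot)$ is continuous from $H$ into $H$.

At each $(t,x)$ at most one $F_k$ is nonzero, and in that case $y>1$. Consequently
$$\langle f(t,x),x\rangle\le\max_{y}y\psi(y),\qquad\|f(t,x)\|_*\le C+C\sup_k1_{S_k}(t)|\zeta_k|^p.$$
This gives (5.1). Young's inequality gives $|\zeta_k|^p\le|\zeta_k/k|^r+k^{pr/(r-p)}$. So (5.2) holds with $a_r=C+C\sum_kk^{pr/(r-p)}1_{S_k}$.

Let $x_0=(1,0,0,\dots)$, and suppose that there is a weak solution on $[0,T']$. Its coordinates are absolutely continuous. After decreasing $T'$ we have $0<y<2$, and therefore
$$\dot y=1-\sum_kF_k|\zeta_k|,\qquad\dot\zeta_k=\mu_k^2\big(F_k-|\zeta_k|^{p-2}\zeta_k\big).$$
Since $\zeta_k(0)=0$ and $F_k\ge0$, we have $\zeta_k\ge0$. Also $\dot y\le1$, with equality a.e. where $y\le1$. Hence $y\le1$ cannot hold throughout, and $y(t_2)>1$ for some $t_2$.

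Choose $k$ with $\max J_k<y(t_2)$. Let $t_1$ be the last time before $t_2$ at which $y=\min J_k$. As $\dot y\le1$, we have $t_1+h_k<t_2$ and $y\in J_k$ on $[t_1,t_1+h_k]$.

This interval contains a component of $S_k$ of length $2\tau_k$, on which $\dot\zeta_k=\mu_k^2$. On the second half of that component, $\zeta_k\ge\mu_k^2\tau_k=2^{k+2}$. Since $\tau_k2^{k+2}=h_k$ and $p>1$,
$$y(t_1+h_k)\le y(t_1)+h_k-\tau_k2^{(k+2)p}<y(t_1)=\min J_k.$$
This is a contradiction. ∎

Here $G=A-f$ satisfies (G)(a)–(d) and (X)(i), so (G)(e) cannot be omitted from Theorem 1. For $p\ge2$, the operator $A$ is uniformly monotone, and every hypothesis of the existence theorem of [1] holds except for the growth exponent of $f$. By the Corollary and (5.2), the largest exponent that guarantees a weak solution in that setting is exactly $p$.

**Example 3 (nonexistence without compactness).** *There are a Hilbert triple and an operator $G$ satisfying (G), with $\gamma(r)=r^2$ and*
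$$\|G(t,x)\|_*\le4\|x\|+a(t)(1+|x|),\qquad a\in L^s(I)\ \text{ for all }1\le s<2,\tag{5.3}$$
*such that, for some $x_0\in X$, problem (3.1) has no weak solution on any interval $[0,T']$, $T'>0$.*

If $a$ were in $L^2(I)$, then (X)(ii) would hold and a solution would exist.

**Proof.** Let $H$ have the orthonormal basis consisting of $e_0$ and, for each $j\ge1$, the vectors
$$e_i^j\ \ (i\ge j),\qquad e^j_{i,k}\ \ (j\le i\le k,\ k>j).$$
Call $i$ the *level* of $e_i^j$ and $e^j_{i,k}$, and give $e_0$ level $0$. Define $X$ by $\|x\|^2=\sum_i4^i|x^{(i)}|^2$, where $x^{(i)}$ is the component of level $i$. Write $y=(x,e_0)$. Let $\Pi_j$ be the orthogonal projection onto the closed span of $\{e^j_{j,k}:k>j\}$.

Put $\tau_i=4^{-i}i^{-2}$ and $T=\sum_{i\ge1}(2i+1)\tau_i\le1$. Up to a countable set, divide $I$ into adjacent intervals $\dots,I_2,I_1$ accumulating at $0$, where $I_j$ consists, from left to right, of intervals
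$$P^j_j,\ P^j_{j+1},\ \dots;\qquad\dots,\ Q^j_{j+1},\ Q^j_j;\qquad S^j.$$
Here $P^j_i$ and $Q^j_i$ have length $\tau_i$, and $S^j$ has length $\tau_j$.

Let $A(t)$ be the linear operator that annihilates $e_0$ and multiplies level $i\ge1$ by $4^i$, with one exception: for $t\in P_i^j\cup Q_i^j$ it multiplies level $i$ by $4^{i+1}$.

For orthonormal $v,v'$ write $[v,v']x=(x,v)v'-(x,v')v$. This skew operator generates a rotation that carries $v$ to $v'$ in time $\pi/2$. With $\theta_i(y)=\frac\pi2\min\{1,i|y|\}$ and $\beta_j=4^{-j}\exp(-4^j-14)$, set $G=A-f$, where
$$f(t,x)=\begin{cases}\dfrac{\pi}{2\tau_i}\big[e^j_i,\ \cos\theta_i(y)\,e^j_{i+1}+\sin\theta_i(y)\,e^j_{i+1,i+1}\big]x,&t\in P^j_i,\\[2mm]\dfrac{\pi}{2\tau_i}\displaystyle\sum_{k>i}\big[e^j_{i+1,k},\,e^j_{i,k}\big]x,&t\in Q^j_i,\\[2mm](\beta_j-|\Pi_jx|)^+e_0,&t\in S^j.\end{cases}$$

We have $\langle G(t,x),x\rangle\ge\|x\|^2-|x|^2-|x|$. The bound in (5.3) holds with $a=\frac\pi22^ii^2$ on $P^j_i\cup Q^j_i$ and $a=1$ elsewhere. This function lies in $L^s$ for $s<2$, because $\sum_ii\,\tau_i(2^ii^2)^s<\infty$.

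On $Q^j_i$ the operator $G(t,\cdot)$ is linear, bounded and monotone, hence pseudomonotone. On the other intervals $f(t,\cdot)$ is continuous, is bounded on bounded sets, and has finite-dimensional range. There, $v_n\rightharpoonup v$ and $\limsup\langle G(t,v_n),v_n-v\rangle\le0$ force $v_n\to v$ in $X$. Thus (G) holds.

Let $x_0=\sum_j4^{-j}e^j_j\in X$. Suppose that $x$ is a weak solution on $[0,T']$, and let $I_j\subset[0,T']$. On $I_j\setminus S^j$ the coordinate $y$ has a constant value $\eta$. On each $P^j_i$ and $Q^j_i$ the system therefore splits into scalar damping equations and damped quarter turns of planes. In each of these planes $A(t)$ is a multiple of the identity.

Up to damping, $P^j_i$ transfers the coordinate along $e^j_i$ to $e^j_{i+1}$ and $e^j_{i+1,i+1}$, with factors $\cos\theta_i(\eta)$ and $\sin\theta_i(\eta)$. Likewise, $Q_i^j$ transfers the coordinate along $e^j_{i+1,k}$ to $e^j_{i,k}$. Each receiving coordinate vanishes before the transfer. Following the finite route
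$$e^j_j\to\cdots\to e^j_{k-1}\to e^j_{k,k}\to\cdots\to e^j_{j,k},$$
we find for $t\in S^j$ and $k>j$ that
$$(x(t),e^j_{j,k})=4^{-j}\exp(-\kappa_k(t))\,\sin\theta_{k-1}(\eta)\prod_{i=j}^{k-2}\cos\theta_i(\eta),$$
where $\kappa_k(t)$ is the damping accumulated along the route. The damping rate is at most $4^{i+1}$ on $P_i^j\cup Q_i^j$, and it equals $4^j$ before $I_j$ and on $S^j$. So
$$\kappa_k(t)\le4^j+2\sum_i4^{i+1}\tau_i<4^j+14.$$

If $\eta\ne0$, then $\theta_i(\eta)=\pi/2$ for large $i$, and the squares of the trigonometric factors sum to $1$ over $k$. Hence $|\Pi_jx|\ge\beta_j$ on $S^j$, and $y$ is constant on $I_j$. If $\eta=0$, then $\Pi_jx=0$ on $S^j$, and $y$ increases by $\beta_j\tau_j>0$.

Thus the nondecreasing function $y$, with $y(0)=0$, increases on $I_j$ exactly when it vanishes at the left end of $I_j$. This is the pattern of Yablo's paradox ([16]). An increase can occur for at most one $j$, because $y$ is positive afterwards. By continuity, $y$ then vanishes near $0$. But this makes it increase on $I_j$ for every large $j$, a contradiction. ∎
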